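# A Cube-Root Law for Sparse Proximate Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximate factors replace $K$ latent factors by $K$ portfolios of $m$ units each. This paper determines, up to constants and a factor $(\log K)^{2/3}$, how much generalized correlation $\rho$ the best such portfolios lose under the least favorable loadings. The setting is a strong factor model with $K$ and $m\ge2$ fixed, $N,T\to\infty$, and uniformly consistent loadings and sample moments. If $t$ is the noise-to-signal ratio divided by $m$, the worst-case order of $K-\rho$ is
$$\min\Big\{K,\ \sqrt{Kt},\ t\max\big(K^{1/3},\sqrt{K/m}\big)\Big\}.$$
For large $m$ the loss therefore grows like the cube root of the number of factors. Portfolios with disjoint holdings attain the upper bound. The lower bound covers all sparse weights, with arbitrary overlap.

## 1 Introduction

### Motivation: What does one more factor cost?

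Pelger and Xiong (2018) make PCA factors interpretable by keeping the $m$ largest weights of each. With one factor, the loss in squared correlation is at most of order $1/m$. Their bound for $K$ factors adds up $K$ such terms. It also requires the large loadings of different factors to be separated.

This raises a question about their closeness measure. **If nothing is known about the shape of the loading distribution, how fast must $m$ grow with $K$ to keep $K-\rho$ small?**

Adding up one-factor losses suggests linear growth. The answer is $K^{1/3}$, up to a logarithm.

### Contribution

All results use the large-panel asymptotics and the assumptions of Section 2.

- **Guarantee.** For $m\ge2$, there are $K$ disjoint portfolios with $K-\rho\le 32\,t\max(K^{1/3},\sqrt{K/m})+o_p(1)$. No separation or tail independence is needed.
- **Optimality.** For some loadings, no sparse weights improve on the rate in the abstract by more than $O((\log K)^{2/3})$. This holds even if only the average number of units per factor is restricted.
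- **Method.** Overlap is the main obstacle to the lower bound, because overlapping portfolios can cancel each other's noise. I show that a minimal counterexample, which cannot afford to drop any unit, must have few nonzero weights. A counting argument then excludes it.

### Literature

**Factor models.** The framework is that of Bai and Ng (2002) and Pelger and Xiong (2018). The extreme value bounds of Pelger and Xiong exploit large loadings and can be stronger than mine for a given distribution. The results here concern the worst case.

**Subset selection and optimal design.** Volume sampling (Avron and Boutsidis 2013; Nikolov, Singh and Tantipongpipat 2018), with each selected loading repeated $m$ times, gives $K-\rho\le Kt$. The restricted invertibility principle in the latter paper gives order $\sqrt{Kt}$, so that term is not new. These are the best distribution-free bounds I know. Magdon-Ismail and Boutsidis (2015) study sparse reconstruction of arbitrary data matrices, where their excess error is of order $K/m$.

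**Convex geometry.** Large disjoint portfolios correspond to cross-polytopes inscribed in the symmetric convex hull of the loadings.

- Friedland, Naor and Youssef (2026) bound the Banach–Mazur distance to the cross-polytope by $O(K^{2/3})$. Lemma 2 is a mean-square relative of their theorem, and I claim no priority for the exponent in that geometric problem.
- Lower bounds are due to Szarek (1990), Tikhomirov (2018), Friedland (2026) and Hmadi (2026). The latest exponent, $5/8$, corresponds to $K^{1/4}$ on the present scale.
- These works do not cover overlapping portfolios. I take from them the use of Gaussian vertices, which goes back to Gluskin, and Szarek's combination of nets with small singular values.

Section 2 gives the model and the estimator, and Section 3 the results. Proofs are in the Appendix.

## 2 Model Setup

### The model and the closeness measure

The $N\times T$ panel is
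$$X=\Lambda F^\top+e,$$
where $\Lambda$ has rows $\lambda_i^\top\in\mathbb R^K$. Weights $W\in\mathbb R^{N\times K}$ give proximate factors $\tilde F=X^\top W$. Their generalized correlation with $F$ is
$$\rho(W)=\operatorname{tr}\big((F^\top F)^{-1}F^\top P_{\tilde F}F\big)\in[0,K],$$
where $P$ denotes the orthogonal projector onto a subspace or column space.

For a subspace $V\subset\mathbb R^N$ and a noise level $\theta>0$, put $M=\Lambda^\top P_V\Lambda$. The population counterpart of $K-\rho$ is
$$\Phi_\theta(V;\Lambda)=\min_{\operatorname{col}R\subset V}\Big\{\|I-R^\top\Lambda\|_F^2+\theta\|R\|_F^2\Big\}=\operatorname{tr}(I+M/\theta)^{-1}.\tag{1}$$
The minimizer is $R=P_V\Lambda(M+\theta I)^{-1}$. I write $W$ in place of $V$ when $V=\operatorname{col}W$.

### Assumptions

The numbers $K,m$ are fixed and $N,T\to\infty$.

1. **Factors:** $F^\top F/T\xrightarrow{p}\Sigma_F\succ0$.
2. **Loadings:** They are nonrandom, $\Lambda^\top\Lambda/N\to\Sigma_\Lambda$, and $N^{-1}\sum_i|\lambda_i|^4$ is bounded. All eigenvalues of $\Sigma_\Lambda\Sigma_F$ are at least $s>0$.
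3. **Residuals:** There are covariance matrices $\Sigma_e\preceq\sigma^2I$ such that the largest absolute entries of $ee^\top/T-\Sigma_e$ and $eF/T$ are $o_p(1)$.
4. **Estimated loadings:** $\hat\Lambda^\top\hat\Lambda/N=I$, and $\max_i|\hat\lambda_i-H\lambda_i|=o_p(1)$ for some random matrix $H$.

For PCA, Assumption 4 is the uniform convergence result of Pelger and Xiong, under their moment conditions and $\sqrt N/T\to0$. Throughout,
$$t=\frac{\sigma^2}{ms}.$$

### Illustration: The largest loadings can be redundant

Let $K\ge2$ and $\Sigma_e=\sigma^2I$, and let $\Sigma_F$ be diagonal with distinct entries. Give a fraction $1/(4K^2)$ of the units the loading $2\sqrt K(1,\dots,1)$. Split the other units equally among $K-1$ orthogonal vectors perpendicular to it, scaled so that $\Sigma_\Lambda=I$. These vectors are shorter than $2\sqrt K$.

PCA recovers the columns of $\Lambda$ up to sign and order. In every column, thresholding selects only units of the first kind. Hence $\rho\le1+o_p(1)$ for every fixed $m$.

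⇒ A distribution-free guarantee needs different weights.

### Estimator

Let $\hat W$ minimize $\Phi_{\sigma^2/s}(W;\hat\Lambda)$ over weights whose columns have length one and disjoint supports of size at most $m$. The bound $\sigma^2/s$ is treated as known.

The analysis compares $\hat W$ with the following construction, which has a parameter $\tau>0$.

1. **Core.** Choose $K$ loading vectors, the rows of $A_0$, to maximize $\det(A_0^\top A_0+\tau I)$.
2. **Target.** Replace each singular value $\mu$ of $A_0$ by $\sqrt{\mu^2+\tau}$, which gives a matrix $A$.
3. **Hedge.** Portfolio $j$ holds $m-n$ units resembling the $j$th core vector. Its other $n$ units move its exposure towards row $j$ of $A$.

### Intuition: Why a cube root?

The target satisfies $\|A^{-1}\|_F^2\le\sqrt{K/\tau}$, which controls the noise from the core holdings. Maximality of the determinant spreads the correction $A-A_0$ across the portfolios, so the hedges cost only order $\tau$. The two costs balance at $\tau=K^{1/3}$. Hedges with $n$ units can implement only $\tau<n$, which explains the term $\sqrt{K/m}$.

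## 3 Theoretical Results

Define
$$U=\max\Big\{K^{1/3},\sqrt{\frac Km}\Big\},\qquad L=\max\Big\{\frac{K^{1/3}}{(\log K)^{2/3}},\sqrt{\frac K{m\log K}}\Big\}.$$

### Guarantee for all loadings

**Theorem 1.** Under Assumptions 1–4 and for $m\ge2$,
$$K-\rho(\hat W)\le\min\{K,\ \sqrt{Kt},\ 32\,Ut\}+o_p(1).$$
Moreover, for every integer $1\le n<m$ and every $0<\tau<n$, we have $K-\rho(\hat W)\le(\sigma^2/s)\,b(n,\tau)+o_p(1)$, where
$$b(n,\tau)=\Big(\frac{\sqrt{K/\tau}}{m-n}+\frac\tau n\Big)\Big(1-\frac\tau n\Big)^{-2}.$$

For fixed $K$ and large $m$, the choice $n\approx m/3$, $\tau=(K/16)^{1/3}$ lowers the constant 32 to 3.6.

### Least favorable loadings

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $K\ge2$ and $s>0$ there is a list of at most $4K$ vectors, called types, whose second moment matrix is $sI$ and for which the following holds.

Let the loadings cycle through this list, and let Assumptions 1–3 hold with $\Sigma_F=I$ and $\Sigma_e=\sigma^2I$. Then for every $m\ge1$ and $\sigma>0$,
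$$\inf_W\big(K-\rho(W)\big)\ge c\min\{K,\ \sqrt{Kt},\ Lt\}-o_p(1).$$
The infimum runs over all $W$ with at most $mK$ nonzero entries, so it includes data-dependent weights.

### Choice of $m$

**Corollary 1.** Let $0<\delta\le\min\{1,\sigma^2/s\}$. Under Assumptions 1–4, the bound $K-\rho(\hat W)\le\delta+o_p(1)$ holds whenever
$$m\ge32\,\frac{\sigma^2}{s\delta}\,K^{1/3}.$$
For $K$ above an absolute constant, no estimator with $m$ units per factor has this guarantee for all loadings unless
$$m\ge c'\,\frac{\sigma^2}{s\delta}\,\frac{K^{1/3}}{(\log K)^{2/3}},$$
where $c'>0$ is absolute.

The theorems have three further implications.

- **More factors are cheaper per factor.** For $m\ge\max(2,K^{1/3})$, the average squared canonical correlation $\rho/K$ is at least $1-32\,tK^{-2/3}-o_p(1)$.
- **Disjoint holdings cost little.** In the worst case, overlap gains at most $O((\log K)^{2/3})$.
- **Mixing types is necessary.** If the portfolios are disjoint and each holds a single type, their matrix $M$ is at most $m$ times that of one-unit portfolios. Theorem 2 with one unit per factor and noise $\sigma^2/m$ then forces a loss of order at least $t\sqrt{K/\log K}$ for small $t$.

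## 4 Conclusion

In large panels, the number of units per factor needed for a fixed small loss grows like $K^{1/3}$, up to a logarithm. One core position and one hedge per factor achieve this rate.

Three limitations remain.

- The exact power of $\log K$ is not determined.
- Theorem 1 gives no rate in $N$. It uses groups of units with similar loadings, which may require $N$ to be very large relative to $K$.
- I make no claim about the cost of computing $\hat W$.

## Appendix A: Reduction to the population problem

Replace $(F,\Lambda,H)$ by $(F\Sigma_F^{-1/2},\Lambda\Sigma_F^{1/2},H\Sigma_F^{-1/2})$. This leaves $\rho$ unchanged, so assume $\Sigma_F=I$ and $\Sigma_\Lambda\succeq sI$.

**Lemma 1.** The following hold uniformly over $W$ with at most $mK$ nonzero entries.

(a) Under Assumptions 1–3, $K-\rho(W)\le\Phi_{\sigma^2}(W;\Lambda)+o_p(1)$, with equality if $\Sigma_e=\sigma^2I$.

(b) Under Assumptions 2 and 4, $\Phi_{\sigma^2}(W;\Lambda)\le\Phi_{\sigma^2/s}(W;\hat\Lambda)+o_p(1)$.

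*Proof.* Let $Q$ be an orthonormal basis of $\operatorname{col}W$. It has at most $mK$ nonzero rows.

(a) We have
$$K-\rho=\min_D\|(F-X^\top QD)(F^\top F)^{-1/2}\|_F^2,$$
and $F-X^\top QD=F(I-\Lambda^\top QD)-e^\top QD$. Uniformly in $Q$, the sample second moment matrix of $(F,e^\top Q)$ is $\operatorname{diag}(I,Q^\top\Sigma_eQ)+o_p(1)$. So the expression being minimized is at most $1+o_p(1)$ times the objective in (1) at $R=QD$. The reverse inequality also holds if $\Sigma_e=\sigma^2I$. Since $\Phi\le K$, the claim follows.

(b) Assumption 4 gives $H(\Lambda^\top\Lambda/N)H^\top\xrightarrow{p}I$, so $\|H\|\le s^{-1/2}+o_p(1)$. It also gives $Q^\top\hat\Lambda=Q^\top\Lambda H^\top+o_p(1)$ uniformly. Each singular value of $Q^\top\hat\Lambda$ is therefore at most $s^{-1/2}+o_p(1)$ times the corresponding one of $Q^\top\Lambda$, plus $o_p(1)$. The function $(1+x^2/\theta)^{-1}$ is decreasing, and it is uniformly continuous in both $x$ and $\log x$. Summing it over the singular values proves (b). ∎

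## Appendix B: Proof of Theorem 1

In Lemmas 2 and 3, $\nu$ is a finitely supported law with $\mathbb E_\nu\lambda\lambda^\top=I$. Each support point may be the loading of as many units as needed.

**Lemma 2 (Core and target).** For $\tau>0$, let $A_0$ maximize $\det(A_0^\top A_0+\tau I)$ over matrices with rows $c_1,\dots,c_K\in\operatorname{supp}\nu$. Put $x=\operatorname{tr}(A_0^\top A_0+\tau I)^{-1}$. Then $x\le\sqrt{K/\tau}$. There is also a matrix $A$ with rows $a_j=c_j+v_j$ such that
$$\|A^{-1}\|_F^2=x,\qquad |v_j|^2\le\tau/x\quad\text{for all }j.$$

*Proof.* The first step is the exchange argument of D-optimal design. Let $\Omega_j=(\sum_{i\ne j}c_ic_i^\top+\tau I)^{-1}$. With $\lambda$ in row $j$, the determinant equals $(1+\lambda^\top\Omega_j\lambda)/\det\Omega_j$. By maximality,
$$c_j^\top\Omega_jc_j\ge\mathbb E_\nu\lambda^\top\Omega_j\lambda=\operatorname{tr}\Omega_j\ge x.$$
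The Schur complement formula gives
$$\ell_j:=\tau\big[(A_0A_0^\top+\tau I)^{-1}\big]_{jj}=\frac1{1+c_j^\top\Omega_jc_j}\le\frac1x.$$
Since $A_0$ is square, $\sum_j\ell_j=\tau x$. Hence $\tau x^2\le K$.

Take a singular value decomposition $A_0=O_1DO_2^\top$ and set $A=O_1(D^2+\tau I)^{1/2}O_2^\top$. Then $\|A^{-1}\|_F^2=x$. The inequality $\sqrt{\mu^2+\tau}-\mu\le\tau/\sqrt{\mu^2+\tau}$ gives
$$(A-A_0)(A-A_0)^\top\preceq\tau^2(A_0A_0^\top+\tau I)^{-1}.$$
The diagonal entries yield $|v_j|^2\le\tau\ell_j\le\tau/x$. ∎

**Lemma 3 (Hedge).** For $1\le n<m$ and $0<\tau<n$, there are $K$ disjoint portfolios of at most $m$ units, with loadings in $\operatorname{supp}\nu$, such that $\operatorname{tr}M^{-1}\le b(n,\tau)$.

*Proof.* The argument combines Maurey's sampling method with the determinant averages used in volume sampling.

For $v\ne0$, draw $\lambda$ from the law $\langle\lambda,v\rangle^2|v|^{-2}\,d\nu$ and put $\omega=|v|^2/\langle\lambda,v\rangle$. Then
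$$\mathbb E\,\omega\lambda=v,\qquad \mathbb E\,\omega^2\lambda\lambda^\top\preceq|v|^2I,\qquad\mathbb E\,\omega^2\le|v|^2.$$
Portfolio $w_j$ holds $m-n$ copies of $c_j$, each with weight $1/(m-n)$. If $v_j\neq0$, it also holds $n$ independent draws for $v=v_j$, with weights $\omega/n$.

Put $\delta=\tau/(nx)$. The exposures $b_j=\Lambda^\top w_j$ are independent, and
$$\mathbb Eb_j=a_j,\qquad \mathbb Eb_jb_j^\top\preceq a_ja_j^\top+\delta I,\qquad\mathbb E|w_j|^2\le\frac1{m-n}+\delta.$$
Let $B$ have rows $b_j$, and let $\operatorname{vol}^2$ denote the Gram determinant. The supports are disjoint, so for invertible $B$,
$$\operatorname{tr}M^{-1}=\frac{\sum_j|w_j|^2\operatorname{vol}^2(b_i:i\ne j)}{(\det B)^2}.\tag{2}$$
The denominator has mean at least $(\mathbb E\det B)^2=(\det A)^2$.

For the numerator, note that $\operatorname{vol}^2$ is a positive semidefinite quadratic form in each vector. Its mean is therefore multilinear and monotone in the second moment matrices. Adding $k$ standard Gaussian vectors to $K-1-k$ fixed ones multiplies its mean by $(k+1)!$. Thus
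$$\mathbb E\operatorname{vol}^2(b_i:i\ne j)\le\sum_{S\not\ni j}\delta^{|S|}(|S|+1)!\,\operatorname{vol}^2(a_i:i\notin S\cup\{j\}).$$
Let $h_i$ be the columns of $A^{-1}$. By Jacobi's complementary minor identity and Hadamard's inequality, the last volume is at most $(\det A)^2|h_j|^2\prod_{i\in S}|h_i|^2$. The products over sets of size $k$ sum to at most $x^k/k!$. Hence
$$\mathbb E\operatorname{vol}^2(b_i:i\ne j)\le(\det A)^2|h_j|^2\sum_{k\ge0}(k+1)(\delta x)^k=\frac{(\det A)^2|h_j|^2}{(1-\tau/n)^2}.$$

The norm $|w_j|$ is independent of the other portfolios, and $\sum_j|h_j|^2=x$. So the mean of the numerator in (2) is at most $b(n,\tau)$ times the positive mean of the denominator. Some outcome with $\det B\ne0$ therefore has ratio at most $b(n,\tau)$. ∎

**Proof of Theorem 1.** Put $\theta=\sigma^2/s$. Lemma 3 gives weights with $\Phi_\theta\le\theta\, b(n,\tau)$. For $n=\lfloor m/2\rfloor$ and $\tau=\min\{K^{1/3},m/6\}$,
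$$b(n,\tau)\le4(2\sqrt6+3)U/m\le32U/m.$$
Alternatively, take $\tau=t$ in Lemma 2 and hold $m$ copies of each $c_j$ with equal weights. Then $M=mA_0^\top A_0$ and $\Phi_\theta=tx\le\sqrt{Kt}$.

These constructions extend to every $\nu$ with second moment matrix $I$. Indeed, $I$ lies in the convex hull of $\{\lambda\lambda^\top:\lambda\in\operatorname{supp}\nu\}$, so $\nu$ can be replaced by a finitely supported law inside its support.

Now take any deterministic sequence $\hat\Lambda$ with $\hat\Lambda^\top\hat\Lambda/N=I$ and empirical fourth moments bounded by a given constant. Every subsequence has a further subsequence along which the empirical law of the rows converges weakly to some $\nu$. By uniform integrability, $\nu$ has second moment matrix $I$.

Every neighborhood of a support point contains a number of rows tending to infinity. So we can choose distinct rows converging to the at most $mK$ loadings used in the construction for $\nu$, and keep the same weights. By continuity, $\limsup\Phi_\theta(\hat W;\hat\Lambda)$ satisfies the bounds above.

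The sequence was arbitrary, so this conclusion is uniform under any fixed fourth moment bound. The estimated loadings have fourth moments $O_p(1)$ by Assumptions 2 and 4. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Until the final step, $K$ exceeds a large absolute constant. The types are the rows $\gamma_a$ of a $4K\times K$ matrix $\Gamma$.

### C.1 Patterns

A *pattern* is a finite set of units, each with a type and a nonempty set of portfolios allowed to hold it. Let $z_i$ be the number of portfolios allowed to hold unit $i$. The *size* of the pattern is $Z=\sum_iz_i$. The loadings are $\Lambda=J\Gamma$, where $J$ is the matrix of type indicators.

Call $V$ *admissible* if $P_V$ is a limit of projectors $P_W$ with $W$ supported on the pattern. Three facts will be used.

- The admissible subspaces form a compact family.
- The family is invariant under invertible rescaling of coordinates.
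- Deleting units maps an admissible subspace into an admissible subspace of the smaller pattern. To see this, delete the rows of the approximating matrices and take a convergent subsequence of their projectors.

The matrix $G=J^\top P_VJ/Z$ is positive semidefinite with rank at most $K$. Its trace is at most 1, because there are at most $Z$ units.

For an integer $d$ with $\sqrt K\le d\le K/40$, put
$$\kappa=800\,d^2/K^2,\qquad E(G)=(I+\Gamma^\top G\Gamma/\kappa)^{-1}.$$
Then $\kappa\ge1/K$ and $\Phi_{\kappa Z}(V)=\operatorname{tr}E(G)$.

### C.2 Gaussian types

Three standard results are needed.

- **Singular values** (Davidson and Szarek 2001). A standard Gaussian $4K\times K$ matrix has all singular values in $[\sqrt K/2,\,4\sqrt K]$ with probability at least $1-2e^{-K/8}$.
- **Sign patterns** (Warren 1968; for zero signs, Alon 1995). Any $q\ge Z$ polynomials of degree at most $D$ in $Z$ real variables have at most $(8eDq/Z)^Z$ sign patterns.
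- **Quadratic forms** (Laurent and Massart 2000, Lemma 1). If $0\preceq E\preceq I$ is independent of the i.i.d. standard Gaussian vectors $\xi_1,\dots,\xi_d$, then
$$\mathbb P\Big(\sum_j\xi_j^\top E\xi_j>2d\operatorname{tr}E+3u\Big)\le e^{-u}.\tag{3}$$

**Lemma 4.** There are an absolute constant $C_0$ and a matrix $\Gamma$ with singular values in $[\sqrt K/2,4\sqrt K]$ for which the following holds. Put $\chi=C_0Z\log K$. For every $d$ as above, every pattern of size $1\le Z\le2K^3$, and every admissible $V$ with $\operatorname{tr}E(G)\le2d$:

(a) $\sum_{a\in S}\gamma_a^\top E(G)\gamma_a\le10d^2+3\chi$ for every set $S$ of $d$ types;

(b) $\chi>d^2$.

*Proof.* Let $\Gamma$ be standard Gaussian.

*Step 1: A net.* Up to relabeling, there are at most $(4K)^Z(ZK)^Z$ patterns of size $Z$. Fix one and consider the matrices
$$J^\top W(W^\top W+I)^{-1}W^\top J/Z.$$
They are positive semidefinite, with rank at most $K$ and trace at most 1. Scaling up $W$ shows that their closure contains every admissible $G$.

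Each entry lies in $[-1,1]$ and is a ratio $f/f_0$ of polynomials of degree at most $2K$ in the $Z$ weights, with $f_0=\det(W^\top W+I)>0$. Choose one matrix for each joint sign pattern of the polynomials $f-kK^{-8}f_0$, over all entries and all integers $|k|\le K^8$.

Doing this for all patterns gives a nonrandom set $\mathcal N_Z$ with $\log|\mathcal N_Z|=O(Z\log K)$. Every admissible $G$ is within $K^{-8}$ entrywise of some $G^\circ\in\mathcal N_Z$. Choose $C_0$ so that $|\mathcal N_Z|e^{-\chi}\le K^{-7}$.

If $\|\Gamma\|\le4\sqrt K$, then $\|E(G)-E(G^\circ)\|\le64K^{-5}$. Replacing $G$ by $G^\circ$ therefore changes the trace and the sum in (a) by at most 1. In particular, $\operatorname{tr}E(G^\circ)\le2d+1$.

*Step 2: Part (a).* Fix $G^\circ=YY^\top$ and $S$. Let $\Pi$ project onto the orthogonal complement of the rows of $Y$ indexed by $S$, and put $E_S=E(Y\Pi Y^\top)$.

The matrix $Y\Pi Y^\top$ has zero rows and columns on $S$, so $E_S$ is independent of $(\gamma_a)_{a\in S}$. Also $E(G^\circ)\preceq E_S\preceq I$, and $E_S-E(G^\circ)$ has rank at most $d$. Thus $\operatorname{tr}E_S\le\operatorname{tr}E(G^\circ)+d$.

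Apply (3) with $u=\chi+d^2$ to each of the at most $(4K)^d\le e^{d^2}$ sets $S$. Outside an event of probability $e^{-\chi}$, the sum in (a) is at most
$$2d(3d+1)+3(\chi+d^2)+1\le10d^2+3\chi.$$

*Step 3: Part (b).* Suppose $\chi\le d^2$. Write $G^\circ=\sum_{j\le K}\mu_jq_jq_j^\top$ with orthonormal $q_j$. The vectors $\xi_j=\Gamma^\top q_j$ are i.i.d. standard Gaussian. Let $B$ be the square matrix with rows $\sqrt{\mu_j/\kappa}\,\xi_j$. Then $\operatorname{tr}E(G^\circ)=\operatorname{tr}(I+BB^\top)^{-1}$.

At least $K/2$ indices have $\mu_j\le2/K$. Among them fix at least $K/(4d)$ disjoint blocks $S$ of size $d$. The diagonal block of $(I+BB^\top)^{-1}$ on $S$ is
$$(I+B_SE_S'B_S^\top)^{-1},\qquad E_S'=(I+B_{S^c}^\top B_{S^c})^{-1}.$$
The matrix $E'_S$ is independent of $(\xi_j)_{j\in S}$, and $\operatorname{tr}E_S'\le\operatorname{tr}E(G^\circ)+d$. Apply (3) with $u=\chi$. Outside an event of probability $Ke^{-\chi}$, the bound $\operatorname{tr}E(G^\circ)\le2d+1$ implies for every block that
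$$\operatorname{tr}(B_SE_S'B_S^\top)\le\frac{2}{\kappa K}\,10d^2=\frac K{40}.$$
Jensen's inequality then gives
$$\operatorname{tr}E(G^\circ)\ge\frac K{4d}\cdot\frac d{1+K/(40d)}\ge5d,$$
which is a contradiction.

Summed over $G^\circ$, $Z$ and $d$, the exceptional probabilities are $O(K^{-2})$. So a suitable $\Gamma$ exists. ∎

### C.3 The cost of deleting units

Fix a pattern and $\theta>0$. Let $V$ minimize $\Phi=\Phi_\theta(V)$ among admissible subspaces, and let $R$, with rows $r_i$, attain (1). Put $E=I-R^\top\Lambda=(I+M/\theta)^{-1}$. Then
$$\theta R^\top R=E-E^2.\tag{4}$$
Define
$$g_i=\theta|r_i|^2,\qquad g=\sum_ig_i\le\Phi,\qquad y_a=\gamma_a^\top E\gamma_a/\theta.$$
Let $g_{[a]}$ be the sum of $g_i$ over units of type $a$.

**Lemma 5.** Let $0\le\beta<1$. After a deletion, let $\Phi'$ be the minimum of $\Phi_{(1-\beta)\theta}$ over the admissible subspaces of the smaller pattern.

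(a) If all units of type $a$ are deleted, then $\Phi'\le\Phi+1-\beta g-(1-\beta)g_{[a]}$.

(b) If one unit $i$ of a type with $y_a\le\frac12$ is deleted, then $\Phi'\le\Phi+g_i(1+2y_a)-\beta(g-\frac14)$.

*Proof.* Let $R_0$ be $R$ with the deleted rows set to zero.

(a) Let $Q$ be an orthonormal basis of $\gamma_a^\perp$. In the $(K-1)$-factor model with loadings $\Lambda Q$, the matrix $R_0Q$ has error $Q^\top EQ$. Its objective at noise $(1-\beta)\theta$ is at most
$$\|E\|_F^2+(1-\beta)(g-g_{[a]}),$$
and $\|E\|_F^2=\Phi-g$. By Cauchy interlacing, restoring the last factor raises the trace in (1) by at most 1.

(b) Write $r=r_i$, $\lambda=\gamma_a$ and $y=y_a$. Rescaling row $i$ of $R$ preserves admissibility. The first-order condition for this rescaling is
$$r^\top E\lambda=g_i.\tag{5}$$
By (4), $(\lambda^\top r)^2\le|R\lambda|^2\le y\le\frac12$. So we can define
$$\alpha=(1-\lambda^\top r)^{-1},\qquad D=(I-r\lambda^\top)^{-1}=I+\alpha r\lambda^\top,\qquad R'=R_0D^\top.$$
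Then $I-R'^\top\Lambda=DE$ and $Dr=\alpha r$. By (4) and (5), the objective of $R'$ at noise $\theta$ is
$$\operatorname{tr}\big(D(E-\theta rr^\top)D^\top\big)=\Phi+g_i\big(2\alpha-\alpha^2(1-y)\big)\le\Phi+\frac{g_i}{1-y}\le\Phi+g_i(1+2y).$$
The maps $R'$ and $R$ agree on $r^\perp$, and $\theta\|R\|^2\le\frac14$ by (4). Thus $\theta\|R'\|_F^2\ge g-\frac14$. Lowering the noise to $(1-\beta)\theta$ saves at least $\beta(g-\frac14)$. ∎

### C.4 A minimal counterexample

**Proposition 1.** Let $\Gamma$ be as in Lemma 4, and let $C_1$ be a large absolute constant. Suppose the integer $d$ satisfies
$$C_1\min\big\{(K\log K)^{2/3},\,(mK\log K)^{1/2}\big\}\le d\le K/40.\tag{6}$$
Then $\Phi_{\kappa mK}(W)>d/6$ for every $W$ with at most $mK$ nonzero entries, on any collection of units of these types.

*Proof.* Suppose some $W$ violates the claim, and let $Z_0\le mK$ be its number of nonzero entries. Since $\Phi_\theta$ increases with $\theta$, we have $\Phi_{\kappa Z_0}(W)\le d/6$.

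If $d^2\ge C_1^2mK\log K$, then $Z_0\le K^2$ and $C_0Z_0\log K\le d^2$. This contradicts Lemma 4(b). So assume
$$d^3\ge C_1^3K^2\log^2K.$$

*Step 1: Reduction to polynomial size.* I claim that some pattern of size $Z\le2K^3$ has $\Phi_{\kappa Z}\le d$. This is clear if $Z_0\le K^3$.

Otherwise, let $R$ attain (1) at $\theta=\kappa Z_0$, with value $\Phi$, and put $g=\theta\|R\|_F^2$. Keep each unit independently with probability $p=K^3/Z_0$. Let $R'$ consist of the retained rows of $R$ divided by $p$. The new size has mean $K^3$. Since $|\lambda_i|^2\le16K$,
$$\mathbb E\Big[\|I-R'^\top\Lambda\|_F^2+2\kappa K^3\|R'\|_F^2\Big]\le(\Phi-g)+\frac{16K}{\kappa K^3}\,g+2g\le3\Phi\le\frac d2.$$
By Markov's inequality, some outcome has size at most $2K^3$ and objective at most $d$. Its pattern is nonempty because $d<K$. This proves the claim.

*Step 2: Minimality.* Put $\eta=d/(4\log K)\ge2$. Among nonempty patterns of size at most $2K^3$ and their admissible subspaces, minimize
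$$\Phi_{\kappa Z}(V)+\eta\log Z.$$
The minimum is attained, and by Step 1 it is at most $2d$. The minimizer uses at least two types, since otherwise $\Phi\ge K-1$. We use the notation of Section C.3 with $\theta=\kappa Z$.

Deleting a share $\beta$ of the size lowers the penalty by at least $\beta\eta$. Let $\beta_i=z_i/Z$, and let $\beta_{[a]}<1$ be the sum of these shares over type $a$. Minimality and Lemma 5 give
$$\beta_{[a]}(g+\eta)+(1-\beta_{[a]})g_{[a]}\le1\qquad\text{for every type }a,\tag{7}$$
$$\beta_i\big(g+\eta-\tfrac14\big)\le g_i(1+2y_a)\qquad\text{for }i\text{ of type }a\text{ with }y_a\le\tfrac12.\tag{8}$$
By (7), $\beta_{[a]}\le\frac12$ and $g_{[a]}\le2$.

Let $k$ be the number of types with $y_a>\frac12$. Add (7) over those types and (8) over all other units. The shares sum to one and $g$ cancels, leaving
$$\eta-\tfrac14\le k+2\sum_ag_{[a]}y_a.\tag{9}$$

*Step 3: The minimizer is small.* Let $y^*$ be the sum of the $d$ largest $y_a$. Since $g_{[a]}\le2$ and $\sum_ag_{[a]}\le2d$, we have $\sum_ag_{[a]}y_a\le2y^*$.

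If $k<d$, then $k\le2y^*$, and (9) gives $y^*\ge\eta/8$. If $k\ge d$, then $y^*\ge d/2\ge\eta/8$ directly.

Lemma 4(a) now yields
$$10d^2+3\chi\ge\kappa Zy^*\ge\frac{25\,d^3Z}{K^2\log K}\ge25\,C_1^3Z\log K\ge13\chi,$$
provided $25C_1^3\ge13C_0$. Hence $\chi\le d^2$, which contradicts Lemma 4(b). ∎

### C.5 Completion

**Proof of Theorem 2.** Take as types the rows of $\sqrt s\,\Gamma(\Gamma^\top\Gamma/4K)^{-1/2}$. Their second moment matrix is $sI$. Since $\Gamma^\top\Gamma/4K\succeq I/16$, the eigenvalues of $M$ are at most $16s$ times those for the types $\Gamma$. By Lemma 1(a), it suffices to bound $\Phi_\theta$ for the types $\Gamma$ at $\theta=\sigma^2/(16s)=mt/16$.

By (1), $\Phi_\theta$ increases and $\Phi_\theta/\theta$ decreases in $\theta$. For every $d$ in (6), Proposition 1 therefore gives
$$\Phi_\theta\ge\frac d6\min\Big\{1,\frac\theta{\kappa mK}\Big\}=\frac16\min\Big\{d,\frac{Kt}{12800\,d}\Big\}.$$
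The range (6) is $C_1K/L\le d\le K/40$, and it contains integers for large $K$. Choose the one nearest to $\sqrt{Kt}$. The bound is then of order $Lt$, $\sqrt{Kt}$ or $K$, according as $\sqrt{Kt}$ lies below, inside or above the range.

For bounded $K$, take the coordinate vectors multiplied by $\sqrt{sK}$. Then $\operatorname{tr}M\le msK^2$, so $\Phi_{\sigma^2}\ge(1+K^2/t)^{-1}$. This suffices after decreasing $c$. ∎

**Proof of Corollary 1.** The first condition implies $m\ge32K^{1/3}$. So $U=K^{1/3}$, and Theorem 1 applies.

Conversely, Theorem 2 requires $c\min\{K,\sqrt{Kt},Lt\}\le\delta\le1$. For large $K$ this forces either $t\le\delta/(cL)$ or $t\le\delta/(c^2K)$. Each gives the stated lower bound on $m$. ∎
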